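# Optimal SIR algorithm vs. fully adapted auxiliary particle filter under weight collapse: a 1/log N law

Claude

*Autonomous unpublished manuscript*

**Abstract** Petetin and Desbouvries showed that one step of the optimal Sampling Importance Resampling (SIR) filter has a larger variance than one step of the fully adapted (FA) filter. The gap is governed by the effective number of particles $N_{eff}$. We determine the long-run behaviour of this gap, for a large number $N$ of particles, when predictive likelihoods are widely spread. In isotropic linear Gaussian models of dimension $d\ge CN\log^5N$, the SIR value of $\log N_{eff}/\log N$ at a random time is asymptotically uniform on $[0,1]$, and the average gap for a coordinate is of exact order $1/\log N$. In a two-block Gaussian model with data of bounded mean square, a lower bound of this order holds as soon as $d\ge C\log^3N$. To match the long-run error of FA with $N'$ particles on a coordinate of the first block, SIR then needs $\exp(c\min(N',d^{1/3}))$ particles. In that model, for $d\ge CN\log^5N$ and $N$ a square, the best unbiased equal-weight resampling scheme that ignores the new samples has mean square error of order $N^{-1/2}$.

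**Keywords** Particle Filtering, Auxiliary Particle Filtering, Resampling, Weight Collapse, Effective Sample Size, Lower Bounds.

## 1 Introduction

Consider a hidden Markov chain $\{X_n,Y_n\}_{n\ge0}$ and a moment $\Theta_n=\mathrm E(f(X_n)|\mathbf y_{0:n})$ of the filtering distribution. The observations are fixed throughout, so expectations refer to the randomness of the algorithms. Subscripts denote times and superscripts denote particles. Suppose that we can evaluate the predictive likelihood $p(y_n|x_{n-1})>0$ and sample from the optimal conditional importance distribution (CID) $p(x_n|x_{n-1},y_n)$. Then $\Theta_n$ can be estimated by the optimal SIR algorithm [2], which samples and then resamples, or by the FA algorithm [3], which does the reverse.

Petetin and Desbouvries [1] compared one step of both algorithms, started from the same $N$ particles. If $f$ has variance $\gamma$ under every CID, their Theorem 1 gives the conditional variance gap

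$$\mathrm{var}(\widehat\Theta_n^{\rm SIR})-\mathrm{var}(\widehat\Theta_n^{\rm FA})=\frac{N-1}{N}\,\frac{\gamma}{N_{eff}(n)},\qquad N_{eff}(n)=\frac1{\sum_i(w_n^i)^2},\tag{1}$$

where the $w_n^i$ are the updated weights. The gap can be of any order between $1/N$ and $1$. A local analysis cannot say which, because $N_{eff}(n)$ is produced by the earlier steps.

Existing results point to the two extremes. Comparisons of asymptotic variances [4] [5] fix the model and let $N\to\infty$, so all the variances involved are of order $1/N$. In high dimension, on the other hand, the largest weight tends to one [6], even with the optimal CID [7]. This suggests $N_{eff}\approx1$. But the collapse results concern an update of independent particles, whereas SIR particles contain duplicates, which have equal weights.

We show that neither extreme describes the SIR algorithm in the collapse regime.

- If the predictive log-likelihood is spread on a scale of at least $\sqrt N\log^2N$, then $N_{eff}$ alternates between about $N^U$ and $N^{1-U}$, with $U$ asymptotically uniform on $[0,1]$ at a random time. The time average of $1/N_{eff}$ is asymptotic to $c_*/\log N$, for a universal constant $c_*$ (Theorem 1).
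- Under an additional homogeneity assumption, a spread of $C\log N$ suffices for the lower bound $c/\log N$ (Theorem 2). In a Gaussian example, this turns the inequality of [1] into an exponential separation in the number of particles (Corollary 2).
- In that example, for very large dimension, changing the resampling scheme can lower the SIR mean square error (MSE) to order $N^{-1/2}$ but no further. The FA error is of order $1/N$ (Proposition 1).

The proofs reduce the filter to a Markov chain that counts ties for a maximum. The one-step law of such ties is classical, see e.g. [8]. The chain is related to a critical Galton–Watson process, whose stationary measure is known to decay like $1/j$ [9]. That fact suggests the answer but is not used in the proofs. To our knowledge the reduction and the resulting laws are new.

Section 2 gives the algorithms and assumptions, and §3 proves the two theorems. Section 4 draws the consequences for estimators, §5 treats Gaussian models, and §6 concludes.

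## 2 Optimal SIR and FA algorithms

Both algorithms start from $N$ arbitrary, equally weighted particles. Step $n\ge1$ is as follows.

> **W.** Compute normalized weights $w_n^i\propto p(y_n|x_{n-1}^i)$.
>
> *SIR algorithm.* **S.** Draw independent candidates $z_n^i\sim p(x_n|x_{n-1}^i,y_n)$. **R.** Draw multinomial counts $(c_n^i)$ with parameters $N$ and $(w_n^i)$, and keep $c_n^i$ copies of $z_n^i$.
>
> *FA algorithm.* **R.** Draw the counts in the same way. **S.** Draw $c_n^i$ independent points from $p(x_n|x_{n-1}^i,y_n)$.

The estimators $\widehat\Theta_n^{\rm SIR}$ and $\widehat\Theta_n^{\rm FA}$ average $f$ over the new particles. From now on, weights, counts and $N_{eff}$ are those of the SIR run, and $\mathcal F_n$ is its history after step $n$. As observed in [1, Remark 1], counts and candidates are independent given $\mathcal F_{n-1}$.

Call $\log p(y_{n+1}|z)$ the *score* of a candidate $z$ drawn at time $n$. Our assumptions concern its law when $z\sim p(x_n|x,y_n)$.

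**H1($\alpha$).** For all $n$ and $x$, the score has a density $q$ and a survival function $S$ such that $q(t)\le\alpha S(t)$ whenever $S(t)\ge N^{-4}$.

**H2($\kappa$).** The law of the score does not depend on $x$. For a set of *regular* times $n$ of lower density at least $9/10$, we have $q(t)\ge\kappa\alpha S(t)$ whenever $0<S(t)\le N^{-1/4}$.

Thus $1/\alpha$ measures the spread of the scores. In §5, $\alpha$ is of order $\sqrt{\log N/d}$. Integrating H1 gives, for all $m$ and all $t\ge0$,

$$S(m)-S(m+t)\le\alpha tS(m)+N^{-4}.\tag{2}$$

We put $\delta=4\alpha\log N$ and $L=\frac12\log N$. Unless stated otherwise, $N$ exceeds an absolute constant, and $c$, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 A long-run analysis of the SIR algorithm

We begin with the heuristic picture. Suppose that $k$ identical particles carry all the weight. They produce $k$ candidates, each of which receives about $N/k$ copies. The next observation gives all the weight to the copies of the best candidate. So $k$ becomes about $N/k$, and then about $k$ again. Nothing pulls $k$ towards a particular value, and its long-run law is decided by the resampling noise.

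### 3.1 Reduction to a dice game

An index $i$ is *occupied* at time $n$ if $c_n^i\ge1$. Let $\nu_n$ be the number of occupied indices. Let $J_n$ be the one with the highest score, and $\Gamma_n$ its lead over the runner-up ($\Gamma_n=\infty$ if $\nu_n=1$). Scores are almost surely distinct under H1.

For $n\ge2$, the heaviest particles at step $n$ are the copies of candidate $J_{n-1}$. We call them the *leading group*. It has size $K_n=c_{n-1}^{J_{n-1}}$ and total weight $\omega_n$, and

$$\omega_n^2/K_n\le1/N_{eff}(n)\le1/K_n.\tag{3}$$

Let $\Omega_n$ be the event that all indices occupied at time $n$ belong to the leading group.

Now throw $N$ fair dice with $k$ faces, and let $K'$ be the number of dice showing the highest value obtained. With $0^0=1$, its law is

$$P(k,j)=\binom Nj k^{-j}\sum_{i=0}^{k-1}(i/k)^{N-j},\qquad1\le j,k\le N.\tag{4}$$

**Lemma 1** *Assume H1. For $n\ge2$ and $\phi\ge0$,*

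$$\mathrm E[\phi(K_n)1_{\{\omega_n<1-N^{-3}\}}]\le\delta\,\mathrm E\phi(K_n)+N^{-3}\max\phi,\tag{5}$$

$$\mathrm E[\phi(K_{n+1})1_{\Omega_n}]=\mathrm E[\omega_n^NP\phi(K_n)]\ge(1-\delta)\mathrm EP\phi(K_n)-2N^{-2}\max\phi.\tag{6}$$

*Proof* If $\Gamma_{n-1}>4\log N$, then $1-\omega_n\le N^{-3}$. Condition on $\mathcal F_{n-2}$ and on the counts at time $n-1$, so that the scores are independent. For an occupied $i$, apply (2) with $m$ the highest score of the other occupied indices. This gives

$$\Pr(J_{n-1}=i,\ \Gamma_{n-1}\le4\log N)\le\delta\Pr(J_{n-1}=i)+N^{-4}.$$

Multiplying by $\phi(c_{n-1}^i)$ and summing gives (5).

Given $\mathcal F_{n-1}$, the event $\Omega_n$ has probability $\omega_n^N$. Conditionally on it, the counts of the leading group are symmetric multinomial, and its scores are i.i.d. and independent of the counts. Labelling the faces by the ranks of the scores shows that $K_{n+1}\sim P(K_n,\cdot)$. Finally, (5) and the bound $\omega_n^N\ge1-N^{-2}-1_{\{\omega_n<1-N^{-3}\}}$ give the inequality in (6). □

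Let $\tau$ be uniform on $\{2,\dots,T+1\}$ and independent of the algorithm. Let $\mu$ be the law of $K_\tau$, and put $\eta=\delta+2N^{-2}+1/T$. Lemma 1 gives $\Pr(\Omega_n^c)\le\delta+2N^{-2}$ and, for every $\phi$,

$$|\mu P\phi-\mu\phi|\le\eta\,(\max\phi-\min\phi).\tag{7}$$

By (3), $\omega_n^2\ge\omega_n^N$ and (5), we also have

$$(1-\delta)\mu(1/k)-2N^{-2}\le\mathrm E[1/N_{eff}(\tau)]\le\mu(1/k).\tag{8}$$

In what follows $\lambda=N/k$ is viewed as a function of $k$, and $b(k)=P(k,1)$.

**Lemma 2**

(a) *We have $\mathrm EK'=\lambda+b(k)$ and $b(k)\le\min(1,C\lambda e^{-\lambda})$. If $k\ge2$, then $b(k)\ge4^{-\lambda}$. Moreover $\mathrm E(K'-\lambda)^2=O(\lambda)$ and $\Pr(K'<\lambda/2)\le e^{-\lambda/8}$.*

(b) *If $|x^rG^{(r)}(x)|\le C$ on $[1,N]$ for $r=0,1,2$, then $PG(k)=G(\lambda)+O(1/\lambda)$.*

(c) *If $|x^{r-1}H^{(r)}(x)|\le C$ on $[1,N]$ for $r=2,3,4$, then*

$$PH(k)=H(\lambda)+H'(\lambda)b(k)+\tfrac12\lambda H''(\lambda)+O(1/\lambda+1/k).$$

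*Proof* Write $(x)_r$ for the falling factorial. Counting $r$-tuples of dice that show the maximum gives, for $r\le4$,

$$\mathrm E(K')_r=(N)_rk^{-r}\sum_{i=1}^k(i/k)^{N-r}\le\lambda^r+\lambda^{r-1}.$$

The inequality follows by comparing the terms $i<k$ with an integral. For $r=1$, comparison with (4) yields $\mathrm EK'=\lambda+b(k)$ and $b\le1$. If $k\ge2$, the last term of (4) gives $b(k)\ge(1-1/k)^N\ge4^{-\lambda}$.

Let $B\sim\mathrm{Bin}(N,1/k)$ count the dice that show face $k$. If $B\ge1$, then $K'=B$. The event $B=0$ has probability at most $e^{-\lambda}$. It requires $k\ge2$, and given this event $K'\sim P(k-1,\cdot)$. Hence, for $r\le4$,

$$\mathrm E(K'-\lambda)^r=\mathrm E(B-\lambda)^r+O(\lambda^re^{-\lambda}).$$

For $r=1,2,3,4$ these moments are therefore

$$b(k)=O(\lambda e^{-\lambda}),\qquad\lambda-\lambda/k+O(1),\qquad O(\lambda),\qquad O(\lambda^2).$$

Since $K'\ge B$, the Chernoff bound completes (a).

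For (b), expand $G$ to first order at $\lambda$. The remainder is $O((K'-\lambda)^2/\lambda^2)$ if $K'\ge\lambda/2$, and $O(1)$ otherwise. For (c), expand $H$ to third order. The remainder is $O((K'-\lambda)^4/\lambda^3)$ if $K'\ge\lambda/2$, and $O(\lambda^2)$ otherwise. Taking expectations gives both claims. □

### 3.2 The law of the effective number of particles

Put $u(x)=\log x-L$, so that $u(\lambda)=-u(k)$. Also put $\beta=\mu(b)$ and $\mathcal E=\mu(1/\lambda)$. By Jensen's inequality and Lemma 2, $1/(2\lambda)\le\mathrm E(1/K')\le C/\lambda$. So (7) and Lemma 2(a) give

$$\mathcal E/2-\eta\le\mu(1/k)\le C\mathcal E+\eta,\qquad\beta\le C\mathcal E.\tag{9}$$

The next identity is the key step.

**Lemma 3** *Assume H1. Let $\psi$ be even on $[-L,L]$, with $|\psi|,|\psi'|,|\psi''|\le1$, and let $\Psi(v)=\int_0^v\psi$. Then*

$$\mu(\psi\circ u)=4\Psi(L)\beta+O(\mathcal E+\eta\sqrt N).\tag{10}$$

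*Proof* Define

$$H(x)=\sqrt N\int_0^{u(x)}\frac{\Psi(v)}{2\cosh v}\,\mathrm dv.$$

Since $\Psi$ is odd and $|\Psi(v)|\le|v|$, we have $H(k)=H(\lambda)$ and $|H|\le C\sqrt N$. With $\rho(v)=1/(1+e^{2v})$,

$$H'(x)=(\rho\Psi)(u(x)),\qquad G(x):=xH''(x)=(\rho\Psi)'(u(x)).$$

The derivatives of $\rho$ decay exponentially, so the first three derivatives of $\rho\Psi$ are bounded. Thus Lemma 2(b) applies to $G$ and Lemma 2(c) to $H$. Since $\rho(v)+\rho(-v)=1$ and $\rho'$ is even,

$$G(k)+G(\lambda)=\psi(u(k)).\tag{11}$$

Next, $H'(\lambda)=\Psi(\log\lambda-L)/(1+\lambda^2/N)$. Hence

$$|H'(\lambda)+\Psi(L)|\le\log\lambda+L\lambda^2/N\le C\lambda^2.$$

As $\lambda^2b(k)=O(1/\lambda)$, Lemma 2(c) becomes

$$PH(k)-H(k)=-\Psi(L)b(k)+\tfrac12G(\lambda)+O(1/\lambda+1/k).$$

Integrating with (7) and (9) gives $\mu(G(\lambda))=2\Psi(L)\beta+O(\mathcal E+\eta\sqrt N)$. Lemma 2(b) and (7) give $\mu(G(k))=\mu(G(\lambda))+O(\mathcal E+\eta)$. We conclude with (11). □

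Let $P_\infty(k,j)=k^j/(j!(e^k-1))$, for $j,k\ge1$, be the Poisson law of parameter $k$ conditioned to be positive. This kernel is irreducible. It is recurrent by Foster's criterion, since $\sum_jP_\infty(k,j)\sqrt j\le\sqrt k$ for large $k$. An irreducible recurrent kernel has, up to a factor, exactly one nonzero subinvariant measure, and that measure is invariant [10, Ch. 5]. Let $\pi$ be this measure, normalized by $\pi(1)=1/2$, and put

$$c_*=\sum_{j\ge1}\pi(j)/j.$$

**Theorem 1** *Assume H1 with $\alpha\le N^{-1/2}\log^{-2}N$, and let $T\ge\sqrt N\log N$. Then $1/2<c_*<\infty$ and, uniformly in the model, the data and the initial particles,*

$$\sup_{0\le t\le1}\big|\Pr(N_{eff}(\tau)\le N^t)-t\big|=O(1/\log N),\tag{12}$$

$$\Pr\Big(\Big|\frac{N_{eff}(\tau)N_{eff}(\tau+1)}N-1\Big|>\varepsilon\Big)=O\Big(\frac1{\varepsilon^2\log N}\Big),\qquad0<\varepsilon<1,\tag{13}$$

$$\Pr(N_{eff}(\tau)<3/2)=\frac1{2\log N}+O(\log^{-2}N),\tag{14}$$

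$$\mathrm E\frac1{N_{eff}(\tau)}=\frac{c_*+o(1)}{\log N}\qquad(N\to\infty).\tag{15}$$

*Proof* Here $\eta\sqrt N=O(1/L)$. By (3) and (5), $0\le N_{eff}(n)-K_n\le3N^{-2}$ outside an event of probability at most $\eta$. It therefore suffices to treat $K_n$.

*Step 1: the error term in (10).* Since $\mathcal E\le1$, taking $\psi=1$ gives $\beta=O(1/L)$. Next take $\psi(v)=e^{-L/2}\cosh(v/2)$. Then $2\psi(u(k))=k^{-1/2}+\lambda^{-1/2}$ and $\Psi(L)\le1$, so

$$\mu(k^{-1/2}+\lambda^{-1/2})\le C_1(\mathcal E+1/L)$$

for an absolute constant $C_1$. If $\lambda\ge4C_1^2$, then $C_1/\lambda\le\lambda^{-1/2}/2$. Otherwise $k\ge2$ and $b(k)\ge4^{-4C_1^2}$. Hence $C_1\mathcal E\le\frac12\mu(\lambda^{-1/2})+C\beta$, and therefore

$$\mu(k^{-1/2}+\lambda^{-1/2})=O(1/L).\tag{16}$$

In particular $\mathcal E=O(1/L)$.

*Step 2: proof of (12)–(14).* Taking $\psi=1$ again gives $4L\beta=1+O(1/L)$. By (7), $\mu(\{1\})=\beta+O(\eta)$, which proves (14). Substituting this value of $\beta$ in (10) yields, for even $\psi$,

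$$\mu(\psi\circ u)=\frac1{2L}\int_{-L}^L\psi+O(1/L).$$

For odd $\psi$ with the same bounds, Lemma 2(b) and (7) give $\mu(\psi\circ u)=-\mu(\psi\circ u)+O(1/L)$, so the same formula holds. Bound the indicator of a half-line from above and below by smooth steps of constant width. This gives (12). Finally, (13) follows from (6), Chebyshev's inequality and $\mathrm E(K'/\lambda-1)^2=O(1/\lambda)$.

*Step 3: proof of (15).* Take any sequence of admissible situations with $N\to\infty$, and put $\pi_N=(\log N)\mu$. By (16), $\sum_j\pi_N(j)j^{-1/2}\le C$. So a subsequence converges pointwise to some measure $\pi'$, and $\pi'(1)=1/2$ by Step 2.

For fixed $k$, we have $K'/N\to1/k$ in probability. If $N/m\to k$, then (4) gives

$$P(m,j)\to\frac{k^j}{j!}\sum_{r\ge1}e^{-rk}=P_\infty(k,j).$$

Thus $P^2(k,j)\to P_\infty(k,j)$. By (7), $|\pi_NP^2(j)-\pi_N(j)|\le2\eta\log N\to0$. Fatou's lemma gives $\pi'P_\infty\le\pi'$, whence $\pi'=\pi$.

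The uniform tail bound $\sum_{j>j_0}\pi_N(j)/j\le Cj_0^{-1/2}$ now shows that $c_*<\infty$ and that $\sum_j\pi_N(j)/j\to c_*$. We conclude with (8). □

### 3.3 A lower bound for moderately spread scores

When $\delta$ is much larger than $N^{-1/2}$, near ties between the two best scores interrupt the dice game before it reaches equilibrium. However, near ties also create very small leading groups, and this preserves the lower bound.

**Theorem 2** *For each $\kappa>0$ there are $c_\kappa,\delta_0,N_0>0$ such that, under H1 and H2, if $N\ge N_0$ and $\delta\le\delta_0$, then*

$$\liminf_{T\to\infty}\frac1T\sum_{n=2}^{T+1}\mathrm E\frac1{N_{eff}(n)}\ge\frac{c_\kappa}{\log N}.$$

*Proof* We take $\delta_0$ small, and $N$ and $T$ large. By (8), it suffices to bound $\mu(1/k)$ from below.

Suppose first that $\delta\sqrt N\le c_1$, for a small absolute constant $c_1$. Then (10) with $\psi=1$ gives $L\beta+\mathcal E\ge c$, and (9) gives $\mu(1/k)\ge c/L$.

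So assume $\delta\sqrt N>c_1$. Put $M=c_2/\delta$, where the small absolute constant $c_2$ is chosen below. We may assume $64\le M\le\sqrt N/2$. Define

$$\phi(x)=M-x+x\log(x/M)\quad(0<x\le M),\qquad\phi(x)=0\quad(x>M).$$

This function is convex and nonincreasing. It satisfies $0\le\phi\le M$, $|\phi'(x)|=\log^+(M/x)$, and $\phi''(x)=1/x$ on $(0,M)$. Put $\tilde\lambda=(N+1)/(k+1)$ and $\tilde\phi(k)=\phi(\tilde\lambda)$.

*Step 1: two drift inequalities.* We claim that

$$P\tilde\phi\ge\phi,\qquad P\phi\ge(1+4\delta)\tilde\phi-Cb\log M.\tag{17}$$

With $B$ as in Lemma 2, $\mathrm E\frac{N+1}{K'+1}\le\mathrm E\frac{N+1}{B+1}\le k$. Jensen's inequality gives the first claim.

For the second, consider the nonnegative remainder $\phi(K')-\phi(\lambda)-\phi'(\lambda)(K'-\lambda)$. Let $\lambda_0$ be a large absolute constant and suppose that $\lambda_0\le\lambda\le M+1$. By the Berry–Esseen theorem, $1\le B\le\lambda-\sqrt\lambda$ with probability at least $c$. On this event the remainder is at least

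$$\int_{K'}^{\lambda-1}\frac{s-K'}{\lambda}\,\mathrm ds\ge\frac18.$$

If $\lambda<\lambda_0$, then $b(k)\ge4^{-\lambda_0}$. So for some absolute $c_3\in(0,1]$ and all $k$,

$$P\phi(k)\ge\phi(\lambda)+c_31_{\{\lambda\le M+1\}}-Cb(k)\log M.$$

This proves the claim if $\tilde\lambda\ge M$. If $\tilde\lambda<M$, then $0\le\lambda-\tilde\lambda\le\lambda^2/N\le4\tilde\lambda^2/N$, and so

$$\phi(\tilde\lambda)-\phi(\lambda)\le\frac{4\tilde\lambda^2}N\log\frac M{\tilde\lambda}\le\frac{4M^2}N.$$

Choose $c_2$ so that $4c_2^2/c_1^2\le c_3/2$ and $4c_2\le c_3/2$. Then $4M^2/N\le c_3/2$, hence $\lambda\le M+1$. Also $4\delta\tilde\phi\le c_3/2$. This proves (17).

*Step 2: a balance inequality.* Put $\mathcal J=\mathrm E[\phi(K_{\tau+1})1_{\Omega_\tau^c}]$ and $\varepsilon=M(2N^{-2}+1/T)$. By (6) and (17),

$$\mu\tilde\phi\ge(1-\delta)\mu\phi-\varepsilon,\qquad\mu\phi\ge(1-\delta)(1+4\delta)\mu\tilde\phi-C\beta\log M+\mathcal J-\varepsilon.$$

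Since $(1-\delta)^2(1+4\delta)\ge1$ for $\delta\le1/4$, we obtain

$$C\beta\log M\ge\mathcal J-3\varepsilon.\tag{18}$$

*Step 3: near ties are frequent.* Let $p=\Pr(K_\tau\ge\sqrt N/2)$. Lemma 2(a) and (7) give $p\ge(1-p)(1-e^{-\sqrt N/4})-\eta$. So with probability at least $1/4$, the time $\tau$ is regular, $K_\tau\ge\sqrt N/2$, and $\Omega_\tau$ holds.

Fix a regular $n$. Condition on $\mathcal F_{n-1}$, with $K_n=k\ge\sqrt N/2$, and on $\Omega_n$. Among the $k$ candidates of the leading group, let $s_1>s_2$ be the two highest scores and $r,r'$ their counts. The pair $(r,r')$ is independent of $(s_1,s_2)$.

With probability at least $c$, both counts lie in $[\lambda/2,2\lambda]$. This follows from Chebyshev's inequality for large $\lambda$, and from the Poisson approximation for bounded $\lambda\ge1$. On this event,

$$K_{n+1}=r,\qquad\Gamma_n=s_1-s_2,\qquad r'\ge r/4,\qquad N/r\ge M/8.$$

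The variable $S(s_2)$ is the second smallest of $k$ independent uniform variables. It therefore lies in $[N^{-2},N^{-1/4}]$ with probability at least $1/2$. Given such an $s_2$, the gap $s_1-s_2$ has density $q(s_2+t)/S(s_2)$. For $0\le t\le\log N$, (2) gives $S(s_2+t)\ge S(s_2)/2$, so by H2 this density is at least $\kappa\alpha/2$.

The interval $[\log(8N/(rM)),\log(N/r)]$ lies in $[0,\log N]$ and has length $\log(M/8)$. Hence, with conditional probability at least $c\kappa\alpha\log M$, the counts are as above and

$$z:=Ne^{-\Gamma_n}/r\in[1,M/8].\tag{19}$$

*Step 4: a near tie creates a small group.* Condition on $\mathcal F_n$, on the event just described, and drop the index $n+1$ from weights and counts. Normalize the largest likelihood to one. The likelihoods then sum to a number in $[r,r(1+z)]$. So every index outside the leading group has $Nw^i\le z\le M/8$. The $r'$ copies of the runner-up have $Nw^i\ge z/(1+z)\ge1/2$. Summing over indices outside the leading group,

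$$\Sigma:=\sum_i\min(1,Nw^i)\ge r/8.$$

For such an index $i$, let $E_i=\{1\le c^i\le M/2\}$. We have

$$\Pr(c^i\ge1)\ge\tfrac12\min(1,Nw^i),\qquad\mathrm E(c^i|c^i\ge1)\le1+Nw^i\le M/4.$$

Markov's inequality gives $\Pr(E_i)\ge\frac14\min(1,Nw^i)$. As $w^i\le1/2$, conditioning on $c^i$ at most doubles the other resampling probabilities. Thus $\mathrm E(\nu_{n+1}|E_i)\le1+r+2\Sigma\le18\Sigma$.

By H2, $J_{n+1}$ is uniform among the occupied indices. Jensen's inequality gives

$$\Pr(K_{n+2}\le M/2,\ \Omega_{n+1}^c\,|\,\mathcal F_n)\ge\sum_i\mathrm E\frac{1_{E_i}}{\nu_{n+1}}\ge\frac1{72}.$$

Since $\phi(M/2)\ge cM$, Steps 3 and 4 yield $\mathcal J\ge c\kappa\alpha M\log M-M/T$. Now $\alpha M=c_2/(4\log N)$, so (18) gives $\beta\ge c\kappa/\log N-C\varepsilon$. Finally, (6) gives $\mu(\{1\})\ge(1-\delta)\beta-2N^{-2}-1/T$. As $\mu(1/k)\ge\mu(\{1\})$ and $\varepsilon\le N^{-3/2}+M/T$, the theorem follows. □

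## 4 Discussion

### 4.1 SIR- vs. FA-based estimators

Suppose that $f$ has variance $\gamma>0$ under every CID. Under the assumptions of Theorem 1, the gap (1), averaged along the SIR run, equals $(c_*+o(1))\gamma/\log N$.

We can also compare complete runs of the two algorithms. Call $f$ *memoryless* if, in addition, its mean under $p(x_n|x_{n-1},y_n)$ does not depend on $x_{n-1}$. The filtering distribution is a mixture of CIDs, so this mean is $\Theta_n$. Conditioning on the past and on the counts gives

$$\mathrm E(\widehat\Theta_n^{\rm FA}-\Theta_n)^2=\frac\gamma N,\qquad\mathrm E(\widehat\Theta_n^{\rm SIR}-\Theta_n)^2=\gamma\,\mathrm E\sum_i\Big(\frac{c_n^i}N\Big)^2=\frac\gamma N+\frac{N-1}N\,\mathrm E\frac\gamma{N_{eff}(n)}.\tag{20}$$

**Remark 1** Computing the estimator before the resampling step does not remove the separation. Indeed $\sum_iw_n^if(z_n^i)$ has MSE $\gamma\,\mathrm E[1/N_{eff}(n)]$.

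**Remark 2** By (12), the median of $N_{eff}(\tau)$ is of order $\sqrt N$. This is a poor guide to the MSE, which is dominated by the rare times at which $N_{eff}$ is bounded.

### 4.2 Other resampling schemes

Keep the SIR order, but allow any nonnegative integer counts that sum to $N$, have conditional means $Nw_n^i$, and are independent of the new candidates given $\mathcal F_{n-1}$. For memoryless $f$, the MSE is $\gamma v_n$, where $v_n=\mathrm E\sum_i(c_n^i/N)^2$. Put $\delta'=\delta+2N^{-2}$.

**Proposition 1** *Assume H1, and that the law of the score does not depend on $x$.*

(a) *Every such scheme has $v_n+v_{n+1}\ge2/\sqrt N-\delta'$ for $n\ge1$.*

(b) *If $N$ is a square, some scheme has $v_n=1/\sqrt N$ for all $n\ge2$.*

(c) *Suppose that the initial particles coincide, and that the scheme keeps every index once when the weights are equal. Then $T^{-1}\sum_{n=2}^{T+1}v_n\ge(1-T\delta')/2$.*

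*Proof* The proof of (5) is unchanged. Unbiasedness gives $\Pr(\Omega_n^c|\mathcal F_{n-1})\le N(1-\omega_n)$, so again $\Pr(\Omega_n^c)\le\delta'$.

(a) By the Cauchy–Schwarz inequality, $v_n\ge\mathrm E(1/\nu_n)$. Given the counts, $J_n$ is uniform among the occupied indices, so Jensen's inequality gives $\mathrm E(1/K_{n+1})\ge\mathrm E\nu_n/N$. On $\Omega_{n+1}$ we have $\nu_{n+1}\le K_{n+1}$. Hence

$$v_n+v_{n+1}\ge\mathrm E(1/\nu_n+\nu_n/N)-\delta'\ge2/\sqrt N-\delta'.$$

(b) Draw a systematic sample of size $\sqrt N$ and multiply its counts by $\sqrt N$. After the first step, each particle occurs at least $\sqrt N$ times, so every weight is at most $1/\sqrt N$. The systematic sample therefore consists of $\sqrt N$ distinct indices.

(c) If all particles coincide at time $n-2$, every candidate is kept once at time $n-1$, so $K_n=1$. On $\Omega_n$, all particles coincide again at time $n$. By induction, $v_n\ge1-n\delta'/2$ for even $n$. □

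**Remark 3** Residual, stratified and systematic resampling [11] all satisfy the condition in (c). Take $T=\lceil\sqrt N\log N\rceil$ and $\alpha\le N^{-1/2}\log^{-2}N/100$. From coinciding initial particles, their average MSE over this horizon is at least $0.4\gamma$, against $(c_*+o(1))\gamma/\log N$ for multinomial resampling. Resampling equally weighted particles is locally harmful [1, §4.2], but here it is what breaks the cycle $1\to N\to1$.

## 5 Gaussian models

Consider the model

$$X_{n+1}=\mathbf AX_n+U_n,\qquad Y_n=X_n+V_n,\tag{21}$$

with independent noises $U_n\sim\mathcal N(0,Q\mathbf I)$ and $V_n\sim\mathcal N(0,R\mathbf I)$. We assume that $\mathbf{AA}^\top=a^2\boldsymbol\Pi$, where $a>0$ and $\boldsymbol\Pi$ is an orthogonal projector of rank $d$. The CID is $\mathcal N(m,\gamma\mathbf I)$, where

$$m=\frac{R\mathbf Ax_{n-1}+Qy_n}{Q+R},\qquad\gamma=\frac{QR}{Q+R}.$$

Put $\theta=a^2\gamma/(2(Q+R))$.

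**Proposition 2** *If $d\ge200\log N$, then H1 holds for all data with $\alpha=7\theta^{-1}\sqrt{\log N/d}$. Suppose also that $\mathbf A^2=0$ and*

$$\limsup_{T\to\infty}\frac1T\sum_{n\le T}|y_n|^2\le\Lambda d.\tag{22}$$

*Then H2 holds with $\kappa$ depending only on $a,Q,R,\Lambda$.*

*Proof* Up to a constant that depends only on $y_{n+1}$, the score is $-\theta W$. Here $W$ is noncentral chi-square with $d$ degrees of freedom and noncentrality $\zeta=|\boldsymbol\Pi y_{n+1}-\mathbf Am|^2/(a^2\gamma)$. If $F$ is its distribution function, the ratio $q/S$ equals $\theta^{-1}F'/F$ at the corresponding point.

The variance of $W$ is $\sigma^2=2(d+2\zeta)$. For $s\ge0$,

$$\log\mathrm Ee^{-sW}=-\tfrac d2\log(1+2s)-\frac{\zeta s}{1+2s}\le-s\,\mathrm EW+\tfrac12s^2\sigma^2.$$

This gives the standard bound

$$\Pr(W\le\mathrm EW-v)\le e^{-v^2/(2\sigma^2)},\qquad v\ge0.\tag{23}$$

For H1, write $W=Z+W'$, with $Z\sim\chi^2_{d-1}$ independent of $W'$. The logarithmic derivative of the density of $Z$ is $g(z)=(d-3)/(2z)-1/2$. Therefore

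$$F'(t)=\mathrm E[g(Z)1_{\{W\le t\}}],\qquad\mathrm Eg(Z)^2=\frac1{2(d-5)}.$$

Let $z_0=d-1-\sqrt{32(d-1)\log N}$, which is at least $(d-1)/2$. By (23) applied to $Z$, $\Pr(Z<z_0)\le N^{-8}$. For $z\ge z_0$ we have $g(z)\le\sqrt{32\log N/(d-1)}$. The Cauchy–Schwarz inequality gives

$$F'(t)\le\sqrt{\frac{32\log N}{d-1}}\,F(t)+\frac{N^{-4}}{\sqrt{2(d-5)}},$$

and H1 follows.

If $\mathbf A^2=0$, then $\mathbf Am=Q\mathbf Ay_n/(Q+R)$ does not depend on $x_{n-1}$. By (22) and Markov's inequality, $\zeta\le C'd$ on a set of times of lower density at least $9/10$, where $C'$ depends only on $a,Q,R,\Lambda$.

The function $F$ is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [12]. Indeed $F(t)$ integrates a Gaussian density over the sections of the convex set $\{(\xi,t):|\xi|^2\le t\}$.

Suppose that $F(t)=e^{-x}$ with $x\ge\frac14\log N$. Then $t\ge\mathrm EW-\sigma\sqrt{2x}$ by (23), while $F(\mathrm EW+\sigma)\ge1/2$ by Cantelli's inequality. Concavity of $\log F$ gives

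$$\frac{F'(t)}{F(t)}\ge\frac{x-\log2}{\sigma(1+\sqrt{2x})}\ge\frac{c\sqrt{\log N}}\sigma.$$

This is H2 at the times when $\zeta\le C'd$. □

### 5.1 Isotropic model

Take $\mathbf A=a\mathbf I_d$. For $a=0.9$, this consists of $d$ independent copies of the Gaussian model of [1, §5.2]. Proposition 2 and Theorem 1 give the following.

**Corollary 1** *There is $C=C(a,Q,R)$ such that (12)–(15) hold for all data whenever $d\ge CN\log^5N$ and $T\ge\sqrt N\log N$. If $f$ is a coordinate, the average gap (1) along the SIR run is $(c_*+o(1))\gamma/\log N$.*

### 5.2 Two-block model

Take

$$\mathbf A=\begin{pmatrix}0&0\\a\mathbf I_d&0\end{pmatrix},$$

and let $f$ be a coordinate of the first block. Then $\mathbf A^2=0$ and $f$ is memoryless. Data drawn from the model satisfy (22) almost surely, with $\Lambda=2(Q+R)+a^2Q$.

**Corollary 2** *Assume (22). There are $c,C,N_0>0$, depending only on $a,Q,R,\Lambda$, such that for $N\ge N_0$ and $d\ge C\log^3N$,*

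$$\liminf_{T\to\infty}\frac1T\sum_{n=2}^{T+1}\mathrm E(\widehat\Theta_n^{\rm SIR}-\Theta_n)^2\ge\frac{c\gamma}{\log N}.\tag{24}$$

*The FA algorithm with $N'$ particles has MSE exactly $\gamma/N'$. For any $d$, any $N$ and any $N'\ge2$, the left side of (24) can be at most $\gamma/N'$ only if*

$$N\ge\exp\big(c\min(N',d^{1/3})\big).$$

*Proof* Inequality (24) follows from Proposition 2, Theorem 2 and (20). Now suppose that its left side is at most $\gamma/N'$. By (20), $N\ge N'\ge2$, which settles the case $N<N_0$ after decreasing $c$. Otherwise either $d<C\log^3N$, or (24) applies and gives $\log N\ge cN'$. □

For $d\ge CN\log^5N$, Theorem 1 shows that the order $1/\log N$ in (24) is exact. In the same range, for square $N$, Proposition 1 shows that the best long-run MSE over the schemes of §4.2 is $(1+o(1))\gamma/\sqrt N$.

**Remark 4** These results do not say that FA overcomes the curse of dimensionality, since its weights also collapse. The MSE separation concerns memoryless moments. FA estimates them at the rate $1/N$ in spite of the collapse, and SIR does not.

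## 6 Conclusion

The one-step advantage of FA over SIR found in [1] can become an exponential advantage in the number of particles. When scores are widely spread, duplicates keep the SIR effective number of particles from collapsing at most times. Its law is asymptotically log-uniform, and its inverse averages $c_*/\log N$.

Two questions remain open for the Gaussian models above. Between $d\asymp\log^3N$ and $d\asymp N\log^5N$, we have a lower bound for the two-block model but no matching upper bound. We have also not extended that lower bound to the isotropic model, where H2 fails.
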